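\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Constrained approximation in $H^2$ with prescribed pointwise values:
a proof from the Pythagorean theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bounded extremal problem studied by Baratchart, Leblond and
Ponomarev. The unit circle is split into two sets of positive measure. An $H^2$
function with prescribed values at finitely many points of the disk has to fit
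$L^2$ data on the first set as well as possible, while staying within $L^2$
distance $M>0$ of a reference function on the second. When the data cannot be
fitted exactly, their main theorem expresses the solution through the resolvent
of a Toeplitz operator and a uniquely determined parameter. We give a short,
self-contained proof. Existence and uniqueness of the solution, saturation of the
constraint and uniqueness of the parameter are all drawn from one Pythagorean
identity and the boundary uniqueness theorem. The proof uses no weak compactness,
no multiplier rule and no spectral theory.
\end{abstract}

\noindent\textbf{Key-words:} Hardy spaces, bounded extremal problems, Toeplitz
operators, pointwise interpolation, regularization.

\section{Introduction}\label{sec:intro}

A potential in a planar domain can often be measured on only a part $I$ of the
boundary. The model case is the Cauchy problem in the unit disk $\D$,
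\[
\Delta u=0\quad\text{in }\D,\qquad
u=u_0,\quad\partial_n u=w_0\quad\text{on }I .
\]
Through the Cauchy--Riemann equations, it amounts to recovering a holomorphic
function from its trace $f$ on $I$. Measured data need not be such a trace. One
therefore looks for the function of the Hardy space $H^2$ that is closest to $f$
on $I$, among those lying within distance $M$ of a reference function $h$ on the
rest $J$ of the circle.

Problems of this kind go back to Krein and Nudel'man \cite{KN}. A solution in
terms of a Toeplitz operator was found by Alpay, Baratchart and Leblond \cite{ABL}
for $h=0$, and by Baratchart and Leblond \cite{BL} for general $h$. Baratchart,
Leblond and Ponomarev \cite{BLP} added interpolation conditions inside the disk.
Their main result \cite[Th.~2]{BLP} concerns $M>0$ and data $f$ that are not the
trace of an interpolating function. It gives the solution by a resolvent formula
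with a parameter $\mu>-1$, and states that exactly one value of $\mu$ makes the
constraint an equality.

The proof in \cite{BLP} is variational. A closedness argument provides a
minimizer, a perturbation shows that the constraint is active, a second
variational argument provides a multiplier, and the Hartman--Wintner theorem
serves to invert the operator. A general $h$ is then reached through a sequence of
auxiliary problems, at the cost of three further claims about their limits. The
shortest proofs known to us are the abstract ones of Chalendar, Partington and
Smith \cite{CP,CPS}, which extend the theory of extremal vectors of Ansari and
Enflo \cite{AE}. They too obtain a minimizer first, by an argument resting on weak
compactness, and then establish saturation, the existence of a multiplier and its
sign. That the constraint determines the parameter is one more step, which in
\cite[Sect.~5.1]{BLP} comes from differentiating the resolvent.

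In the present work we start from the formula. For every $\mu>-1$ it describes an
orthogonal projection in a weighted $L^2$ space, so it comes with a Pythagorean
identity. Used once, this identity proves optimality and uniqueness. Used for two
values of the parameter, it shows that the discrepancy on $J$ is monotone and
that, near $\mu=-1$, its increments control the distance between the approximants
in the full $H^2$ norm. This estimate, inequality \eqref{eq:cauchy} below, takes
the place of weak compactness. The intermediate value theorem then yields the
parameter. No separate existence theorem, saturation lemma or multiplier rule is
needed, and all $h$ are treated at once.

The theorem is not new, and the devices we use have a history in other settings.
That a penalized minimizer solves the constrained problem at its own level of
constraint is Everett's observation \cite{Ev}. Tuning a quadratic penalty to reach
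a given level is the method behind Morozov's discrepancy principle; see
\cite[Sect.~2.5]{Ki}, which is the closest to our argument, and the dual approach
in \cite{BM}. There one of the two competing terms is coercive, whereas here
neither the norm on $I$ nor the norm on $J$ controls the $H^2$ norm. Deducing
strong convergence from the monotonicity of a norm is familiar from the theory of
Yosida approximations \cite[Ch.~II]{Br}. Our contribution is to obtain the whole
theorem from a single identity by these means.

Section~\ref{sec:back} recalls, with its proof, the one property of Hardy
functions that we need. Section~\ref{sec:main} states and proves the theorem.
Section~\ref{sec:est}, which is not needed for that proof, derives from the same
identity the relations between the approximation error and the discrepancy.
Section~\ref{sec:concl} concludes.

\section{Background on Hardy spaces}\label{sec:back}

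The unit circle $\T$ carries normalized Lebesgue measure. Throughout, it is the
disjoint union of two measurable sets $I$ and $J$, both of positive measure. We
write $\langle\cdot,\cdot\rangle_E$ and $\|\cdot\|_E$ for the inner product and
the norm of $L^2(E)$, and omit the subscript when $E=\T$. The indicator of $E$ is
$\chi_E$, and $f\vee h$ is the function equal to $f$ on $I$ and to $h$ on $J$.

The Hardy space $H^2$ is the closed subspace of $L^2(\T)$ spanned by
$1,z,z^2,\dots$. Its elements are identified with their holomorphic extensions to
$\D$, and $P_+$ denotes the orthogonal projection onto it. The following boundary
uniqueness theorem is classical \cite[Th.~17.18]{Ru}. For completeness we include
the well-known proof by the method of Helson and Lowdenslager (see \cite{He}).

\begin{prop}\label{prop:riesz}
A function $g\in H^2$ that vanishes on a set $E\subset\T$ of positive measure is
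zero.
\end{prop}

\begin{proof}
Otherwise, dividing by a power of $z$, we may assume $g(0)\neq0$. Let $S$ be the
closed span of $zg,z^2g,\dots$, and let $q$ be $g$ minus its orthogonal projection
onto $S$. Then $q$ vanishes on $E$ and $q(0)=g(0)\ne0$. For $n\geq1$ we have
$z^nq\in S$, so $\langle z^nq,q\rangle=0$. Hence all Fourier coefficients of
nonzero index of the real function $|q|^2$ vanish, and $|q|$ is constant on $\T$.
Since $q$ vanishes on $E$, we get $q=0$, a contradiction.
\end{proof}

\begin{cor}\label{cor:inj}
Let $E=I$ or $E=J$. If $u\in L^2(\T)$ and $P_+(\chi_Eu)=0$, then $u=0$ on $E$.
Equivalently, $H^2|_E$ is dense in $L^2(E)$.
\end{cor}

\begin{proof}
The complex conjugate of $\chi_Eu$ belongs to $H^2$ and vanishes on
$\T\setminus E$, so it is zero. This says precisely that $H^2|_E$ has trivial
orthogonal complement in $L^2(E)$.
\end{proof}

Let $\phi$ be the Toeplitz operator $\phi g=P_+(\chi_Jg)$ on $H^2$. It is bounded
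and self-adjoint, and for $\mu>-1$,
\[
\langle(1+\mu\phi)g,g\rangle=\|g\|_I^2+(1+\mu)\|g\|_J^2
\geq\min\{1,1+\mu\}\,\|g\|^2 .
\]
Thus $1+\mu\phi$ is invertible for $\mu>-1$. By the Neumann series, its inverse
depends smoothly on $\mu$.

\section{The extremal problem and its solution}\label{sec:main}

Let $z_1,\dots,z_N$ be distinct points of $\D$, let $\psi\in H^2$ take the
prescribed values at these points, and let $b$ be a finite Blaschke product with
zeros $z_1,\dots,z_N$. Given $h\in L^2(J)$ and $M>0$, put, as in \cite{BLP},
\[
\cA=\psi+bH^2,\qquad
\cB=\{g\in H^2:\ \|\psi+bg-h\|_J\leq M\},\qquad
\cC=(\psi+b\cB)|_I .
\]
So $\cA$ consists of the interpolating functions, and $\cC\subset\cA|_I$ consists
of the data that can be fitted exactly without violating the constraint. For
$f\in L^2(I)$, the bounded extremal problem is
\begin{equation}\label{eq:bep}
\min_{g\in\cB}\ \|\psi+bg-f\|_I .
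\end{equation}

\begin{thm}\label{thm:main}
Let $M>0$, $h\in L^2(J)$ and $f\in L^2(I)$. Assume that $f\notin\cA|_I$, or merely
that $f\notin\cC$. Then there is exactly one $\mu>-1$ for which the function
\begin{equation}\label{eq:sol}
g_\star=(1+\mu\phi)^{-1}
P_+\bigl(\bar b(f-\psi)\vee(1+\mu)\bar b(h-\psi)\bigr)
\end{equation}
satisfies $\|\psi+bg_\star-h\|_J=M$. For this $\mu$, the function $g_\star$ is the
unique solution to \eqref{eq:bep}.
\end{thm}

We first derive the identity, then use it to prove optimality, and finally use it
again to find the parameter.

\subsection{A Pythagorean identity}

Set $F=\bar b\,((f\vee h)-\psi)$. Since $|b|=1$ on $\T$, the problem is to minimize
$\|F-g\|_I$ over $g\in H^2$ subject to $\|F-g\|_J\leq M$. For $\lambda=1+\mu>0$,
let $g_\lambda$ be the right-hand side of \eqref{eq:sol}, and put
\[
e(\lambda)=\|F-g_\lambda\|_I^2,\qquad m(\lambda)=\|F-g_\lambda\|_J^2 .
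\]
Because $(1+\mu\phi)g=P_+(\chi_Ig+\lambda\chi_Jg)$, the function $g=g_\lambda$
solves
\begin{equation}\label{eq:normal}
P_+\bigl(\chi_I(F-g)\bigr)+\lambda P_+\bigl(\chi_J(F-g)\bigr)=0 .
\end{equation}
In other words, $F-g_\lambda$ is orthogonal to $H^2$ for the inner product
$\langle\cdot,\cdot\rangle_I+\lambda\langle\cdot,\cdot\rangle_J$. By the
Pythagorean theorem, every $g\in H^2$ satisfies
\begin{equation}\label{eq:pyth}
\|F-g\|_I^2+\lambda\|F-g\|_J^2
=e(\lambda)+\lambda m(\lambda)+\|g-g_\lambda\|_I^2+\lambda\|g-g_\lambda\|_J^2 .
\end{equation}

\subsection{Optimality}

Suppose that $m(\lambda)=M^2$, so that $g_\lambda\in\cB$. Any $g\in\cB$ has
$\|F-g\|_J^2\leq m(\lambda)$, and \eqref{eq:pyth} gives
\[
\|F-g\|_I^2\geq e(\lambda)+\|g-g_\lambda\|_I^2+\lambda\|g-g_\lambda\|_J^2 .
\]
Hence $g_\lambda$ is the unique solution to \eqref{eq:bep}. It remains to show
that the equation $m(\lambda)=M^2$ has exactly one root $\lambda>0$.

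\subsection{Choice of the parameter}

By Corollary~\ref{cor:inj}, a solution of \eqref{eq:normal} with $\lambda=0$
coincides with $F$ on $I$. The hypothesis $f\notin\cC$ therefore tells us that
\begin{equation}\label{eq:hyp}
\text{no $g\in\cB$ solves \eqref{eq:normal} with $\lambda=0$.}
\end{equation}
Let $0<\lambda<\kappa$. Write \eqref{eq:pyth} for $g=g_\kappa$, write it again with
$\lambda$ and $\kappa$ exchanged, and add. The terms in $e$ cancel, leaving
\begin{equation}\label{eq:two}
(\kappa-\lambda)\bigl(m(\lambda)-m(\kappa)\bigr)
=2\|g_\lambda-g_\kappa\|_I^2+(\kappa+\lambda)\|g_\lambda-g_\kappa\|_J^2 .
\end{equation}
So $m$ is non-increasing. If $\kappa\leq2$, both coefficients on the right exceed
$\kappa-\lambda$, whence
\begin{equation}\label{eq:cauchy}
\|g_\lambda-g_\kappa\|^2\leq m(\lambda)-m(\kappa),\qquad0<\lambda<\kappa\leq2 .
\end{equation}

\emph{There is at most one root.} If $\lambda<\kappa$ are both roots, then
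$g_\lambda=g_\kappa$ by \eqref{eq:two}. This element of $\cB$ solves
\eqref{eq:normal} for two values of the parameter. As the equation is affine in
the parameter, it also solves it for the value $0$, contrary to \eqref{eq:hyp}.

\emph{The function $m$ takes a value above $M^2$.} Otherwise every $g_\lambda$
lies in $\cB$, and the monotone function $m$ has a finite limit as
$\lambda\searrow0$. By \eqref{eq:cauchy} and the completeness of $H^2$, the
functions $g_\lambda$ then converge in norm to some $g\in\cB$. Letting
$\lambda\searrow0$ in \eqref{eq:normal} again contradicts \eqref{eq:hyp}.

\emph{The function $m$ takes a value below $M^2$.} By Corollary~\ref{cor:inj},
there is $g\in H^2$ with $\|F-g\|_J<M$. For large $\lambda$, identity
\eqref{eq:pyth} gives
\[
m(\lambda)\leq\|F-g\|_J^2+\lambda^{-1}\|F-g\|_I^2<M^2 .
\]

Since $m$ is continuous, it takes the value $M^2$ exactly once. This proves
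Theorem~\ref{thm:main}.\qed

\begin{rem}
If $f\in\cC$, the minimum in \eqref{eq:bep} is zero, and by
Proposition~\ref{prop:riesz} only one function attains it. Thus \eqref{eq:bep} has
a unique solution for all $f$, $h$ and $M>0$. Along with \cite[Th.~2]{BLP}, we have
therefore recovered, for $M>0$, the existence theorem \cite[Th.~1]{BLP} and the
saturation lemma \cite[Lem.~1]{BLP}. That the formula persists for
$f\in\cA|_I\setminus\cC$ is also remarked in \cite[Sect.~3]{BLP}.
\end{rem}

\begin{rem}
The restriction $M>0$, made in \cite[Cor.~2]{BLP}, is necessary. Indeed,
$m(\lambda)=0$ together with \eqref{eq:normal} and Corollary~\ref{cor:inj} would
give $F=g_\lambda$ on $\T$, so that $f\in\cC$. For $M=0$ there is in any case
nothing to optimize: $\cB$ is a single point if $h\in\cA|_J$ and is empty
otherwise.
\end{rem}

\section{Monotonicity and error estimate}\label{sec:est}

In computations the parameter is found by trial, so one wants to know how the
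error $e$ and the discrepancy $m$ vary with it. The relations below are those of
\cite[Sect.~5.1]{BLP}, which follows \cite{ABL,BL}; our $m(1+\mu)$ is written
$M_0^2(\mu)$ there. They too are quick consequences of \eqref{eq:pyth}.

\begin{prop}
If $f\notin\cA|_I$, then for every $\lambda>0$,
\[
m'(\lambda)<0,\qquad e'(\lambda)=-\lambda m'(\lambda),\qquad
\int_0^\lambda m(\kappa)\,d\kappa\leq e(\lambda)+\lambda m(\lambda)<\infty .
\]
\end{prop}

\begin{proof}
Let $\dot g_\lambda=dg_\lambda/d\lambda$. Dividing \eqref{eq:two} by
$(\kappa-\lambda)^2$ and letting $\kappa\searrow\lambda$, we get
\[
-m'(\lambda)=2\|\dot g_\lambda\|_I^2+2\lambda\|\dot g_\lambda\|_J^2 .
\]
If $\dot g_\lambda=0$, differentiating \eqref{eq:normal} shows that its second term
vanishes at $g_\lambda$. Then so does the first, and Corollary~\ref{cor:inj} gives
$f\in\cA|_I$. Hence $m'(\lambda)<0$.

By \eqref{eq:pyth}, the function $\kappa\mapsto e(\kappa)+\lambda m(\kappa)$ is
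least at $\kappa=\lambda$, which gives the second relation. It follows that $m$ is
the derivative of the non-negative function
$\lambda\mapsto e(\lambda)+\lambda m(\lambda)$, which gives the third.
\end{proof}

\begin{rem}
Inequality \eqref{eq:cauchy} also provides a stopping rule. In the setting of
Theorem~\ref{thm:main}, suppose that the true value of $\mu$ and a trial value
$\lambda-1$ both lie in $(-1,1]$. Then
\[
\|g_\lambda-g_\star\|^2\leq|m(\lambda)-M^2| .
\]
The right-hand side can be computed from the trial function alone, and the
constant does not deteriorate as the parameters approach $-1$.
\end{rem}

\section{Conclusions}\label{sec:concl}

We have proved the solution formula of \cite{BLP} for every partition of the
circle into two sets of positive measure, every $M>0$, every $h\in L^2(J)$ and all
data $f\in L^2(I)$ that admit no exact fit within the constraint. The proof rests
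on the identity \eqref{eq:pyth}, the completeness of $H^2$ and the intermediate
value theorem. Analyticity enters only through Corollary~\ref{cor:inj}, and the
interpolation conditions only through the equality $|b|=1$ on $\T$. In particular,
Theorem~\ref{thm:main} and its proof remain valid when $b$ is an arbitrary inner
function.

\end{document}
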